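# Asymptotically Optimal Mistake Bounds for Tracking Disjunctions with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning when an adversary chooses the instances and switches the target among $m$ unknown monotone disjunctions of $n$ variables. The learner pays for each mistake and each membership query. Blum and Chalasani [8] gave an efficient competitive algorithm for $m=2$, leaving larger pools open. We give an algorithm for every $m$ that runs in time polynomial in both $n$ and $m$. Apart from a fixed polynomial, it pays $(\frac12+o(1))\log_2 m$ per switch. The constant $\frac12$ cannot be improved, even if the pool is known. The algorithm maintains the geometrically-decaying memory of Robinson and Herbster [19] through estimates of its moments, and never identifies the disjunctions it remembers.

## 1 Introduction

We consider the problem of *learning switching concepts*, introduced by Blum and Chalasani in 1992 [8]. Here `nature` holds a small hidden pool of Boolean concepts, one of which is active at any time. On each trial `learner` either predicts the label of an instance chosen by `nature`, or asks for the label of an instance of its own. The active concept may change without warning, and no statistical assumptions are made. Since any switch can force a mistake, `learner` aims to be *competitive*. That is, its mistakes and queries should total at most a small multiple of the number of switches, plus a one-off charge for learning the pool.

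For a pool of two monotone disjunctions, Blum and Chalasani gave an efficient randomized algorithm that pays one unit per switch. Their result leaves open whether larger pools can be tracked competitively in polynomial time. Even for three disjunctions, we know of no earlier efficient algorithm whose cost per switch is independent of the number of variables.

The corresponding problem for an explicit list of experts is well understood [9, 16, 19]. There one keeps a slowly changing average of past weight vectors and falls back on it after a switch. For disjunctions this average has $2^n$ coordinates. We show that occasional random queries are enough to maintain and use such a memory in polynomial time.

**Contributions.** We give an algorithm with $\mathrm{poly}(n,m)$ time per trial and competitive ratio

$$\tfrac12\log_2 m+\tfrac12\log_2\log_2 m+\mathcal O(1).$$

We show that no algorithm has ratio below $\frac12\lfloor\log_2 m\rfloor$. At a polynomial cost, the number of queries per switch can be made arbitrarily small. We also give a method for computing the moments of a mixture of disjunctions from a small table of noisy moments, with no assumption on the conditioning of the mixture.

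Section 2 defines the model and reviews earlier results. Section 3 gives the moment computation, the algorithm and its bound. Section 4 gives the lower bound, and Section 5 discusses what remains open. The proofs follow in the appendices.

### 1.1 Preliminaries

We write $[n]:=\{1,\dots,n\}$, $\Delta_m$ for the probability simplex in $\mathbb R^m$, and $\mathbf e_j$ for the $j$th basis vector. For a predicate $P$, $[P]$ is its indicator. The symbol $\odot$ denotes the entrywise product, $\|\cdot\|$ the Euclidean or operator norm, and $\preceq$ the positive semidefinite order.

Instances and monotone disjunctions are both identified with subsets of $[n]$, so that $f(x):=[f\cap x\neq\emptyset]$. The *prefixes* of $S=\{i_1<\dots<i_s\}$ are the sets $\{i_1,\dots,i_l\}$ for $0\le l\le s$. Running times count arithmetic operations. We assume $2\le m\le 2^n$.

## 2 Background

Before play begins, `nature` fixes monotone disjunctions $f_1,\dots,f_m$, not necessarily distinct. `Learner` knows only $n$ and $m$. Trial $t$ proceeds as follows.

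1. `Nature` secretly selects $j_t\in[m]$. It may use the whole past, including `learner`'s past coin flips.
2. `Learner` decides whether to query or to predict.
3. In a *query*, `learner` chooses $x\subseteq[n]$ and is told $f_{j_t}(x)$. In a *prediction*, `nature` presents $x\subseteq[n]$, and `learner` guesses a label, possibly at random, and is then told $f_{j_t}(x)$.

The *cost* of the first $T$ trials is the number of mistakes plus the number of queries. The number of switches is $k:=\sum_{t=1}^{T-1}[j_t\ne j_{t+1}]$. An algorithm is *$\rho$-competitive* if, against every `nature` and with probability at least $1-\delta$, its cost for all $T$ is at most $\rho k$ plus a term depending only on $n$, $m$ and $\delta$.

**Static setting.** If $k=0$, one may start from the disjunction of all variables and delete those that occur in negative examples. This makes at most $n$ mistakes. Winnow [17] does better on sparse targets.

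**Switching.** Restarting the deletion algorithm after each false negative gives at most $(n+1)(k+1)$ mistakes. Auer and Warmuth [5] pay $\mathcal O(\log n)$ for each variable that enters or leaves the target. In both bounds, returning to an old target is as expensive as meeting a new one.

**Switching with memory.** Bousquet and Warmuth [9] removed this repeated expense for a finite set of experts by mixing past posteriors into the current weights. Robinson and Herbster [19] showed that a single geometrically-decaying average suffices, and that the resulting algorithm coincides with that of [16]. If $\dot{\mathbf w}^t$ is the posterior after trial $t$, their algorithm Share-$\theta$ sets

$$\mathbf w^{t+1}=(1-\alpha)\dot{\mathbf w}^t+\alpha\mathbf v^t,\qquad \mathbf v^{t+1}=(1-\theta)\mathbf v^t+\theta\dot{\mathbf w}^t. \tag{1}$$

Take every disjunction as an expert, update only after mistakes, and let $\alpha$ be a small constant and $\theta=\alpha/m$. Their analysis then gives $\mathcal O(k\log m+mn)$ mistakes, but each trial takes time exponential in $n$. The algorithm of Blum and Chalasani [8] is efficient and has cost $k+\mathrm{poly}(n)$ with high probability, but it requires $m=2$.

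Why allow queries? Consider the pool $\{f,\emptyset,[n]\}$. Any labeling of nonempty instances that disagrees with $f$ on $e$ trials can be produced with at most $2e$ switches. An efficient query-free algorithm with constant ratio for $m=3$ would therefore learn disjunctions agnostically to within a constant factor, which is not known to be possible (see [6]).

### 2.1 Related work

Efficient algorithms with memory exist for graph labelings [13] and for kernel predictors that take values $\pm1$ on the data [14]. The linear representation of a disjunction does not have this property. Recurring comparators in online convex optimization are studied in [3].

A mixture of disjunctions is a coverage function. Chakrabarty and Huang [11] reconstruct such a function from exact values. Our values are noisy, and `nature` changes the mixture while we measure it.

Besides the memory update of [19], we borrow several tools. Formula (4) below is a regularized form of the operator products used to learn hidden Markov models [15] and multiplicity automata [7]. Enlarging a table with the prefixes of counterexamples goes back to Angluin [2]. Low-rank sequence models are learned from queries without conditioning assumptions in [12, 18], for a fixed target. We also use importance weighting [4] and the determinant argument familiar from linear bandits [1]. The randomized mistake bound $\frac12\log_2 m$ for $m$ known concepts is classical [10, 20].

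## 3 Remembering through moments

For $S\subseteq[n]$, define $\mathbf u(S)\in\{0,1\}^m$ by $u_j(S):=[f_j(S)=0]$. The property of disjunctions that we need is

$$\mathbf u(S\cup S')=\mathbf u(S)\odot\mathbf u(S'). \tag{2}$$

Given a memory $\mathbf v\in\Delta_m$, we call $F(S):=\mathbf v\cdot\mathbf u(S)$ the *moment* of $S$. `Learner` knows neither $\mathbf v$ nor $\mathbf u$.

Let $\sigma$ be a list of labeled instances, and let $V(\sigma)$ be the $\mathbf v$-weight of the pool members consistent with it. Let $x_0$ be the union of the negative instances of $\sigma$, and let $x_1,\dots,x_r$ be its positive instances. Expanding $u_j(x_0)\prod_{a=1}^r(1-u_j(x_a))$ with (2) gives

$$V(\sigma)=\sum_{A\subseteq[r]}(-1)^{|A|}\,F\Big(x_0\cup\bigcup_{a\in A}x_a\Big). \tag{3}$$

The moments thus determine the weighted vote on any new instance. Our lists will have logarithmic length, so (3) will have polynomially many terms. Two tasks remain. We must compute arbitrary moments from a few stored ones, and we must keep the stored ones current as the memory changes.

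### 3.1 Computing $F(S)$

A *dictionary* is a family $\mathcal B$ of subsets of $[n]$ that contains $\emptyset$. Its *table* is

$$\mathcal Q(\mathcal B):=\{B\cup B'\cup I:\ B,B'\in\mathcal B,\ I\subseteq[n],\ |I|\le1\}.$$

Suppose we hold an estimate $\tilde F(S)$ for each $S$ in the table. Define a vector and matrices indexed by $\mathcal B$:

$$\tilde g_B:=\tilde F(B),\qquad \tilde G_{BB'}:=\tilde F(B\cup B'),\qquad (\tilde G_i)_{BB'}:=\tilde F(B\cup B'\cup\{i\}).$$

Fix $\lambda>0$ and let $\tilde M:=(\tilde G+\lambda I)^{-1}$, or $\tilde M:=0$ if the inverse does not exist. Set $\hat F(\emptyset):=1$, and for nonempty $S=\{i_1<\dots<i_s\}$ set

$$\hat F(S):=\tilde{\mathbf g}^\top\tilde M\,\tilde G_{i_s}\tilde M\cdots\tilde G_{i_1}\tilde M\,\tilde{\mathbf g}. \tag{4}$$

We say that $\mathcal B$ *covers* a set $S$ if

$$\mathbf u(S)\mathbf u(S)^\top\preceq\lambda I+\sum_{B\in\mathcal B}\mathbf u(B)\mathbf u(B)^\top. \tag{5}$$

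Every member of $\mathcal B$ is covered. Condition (5) does not involve $\mathbf v$, so a covered set stays covered however the memory changes. The condition appears only in the analysis.

**Theorem 1.** *Let $\mathbf v\in\Delta_m$, $|\mathcal B|\le d$ and $0<\lambda\le(7n)^{-2}$. Suppose that $|\tilde F-F|\le\lambda^{3/2}/d$ on $\mathcal Q(\mathcal B)$. If $\mathcal B$ covers every prefix of $S$, then*

$$|\hat F(S)-F(S)|\le16n\sqrt\lambda .$$

*For any estimates and any $S$, the value $\hat F(S)$ can be computed in $\mathcal O(d^3+nd^2)$ time.*

Define $\hat V(\sigma)$ by (3) with $\hat F$ in place of $F$. Write $\sigma+(x,y)$ for $\sigma$ with the example $(x,y)$ appended. However poor the estimates are, the empty list has $\hat V=1$, and

$$\hat V(\sigma+(x,0))+\hat V(\sigma+(x,1))=\hat V(\sigma). \tag{6}$$

Let $\mathcal N(\sigma)$ be the family of all prefixes of the sets that occur in (3). Applying Theorem 1 to each term gives the following.

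**Corollary 2.** *Under the assumptions of Theorem 1, if $\sigma$ has length at most $L$ and $\mathcal B$ covers every set in $\mathcal N(\sigma)$, then $|\hat V(\sigma)-V(\sigma)|\le 16n2^L\sqrt\lambda$.*

### 3.2 A geometrically-decaying update for the moments

The algorithm divides the trials into consecutive *blocks*. In each block it starts from the memory and conditions on examples until the estimated surviving weight falls below a threshold $\tau$. Let $j(b)$ be the index of the concept active on the first trial of block $b$. We use the slow update of (1), with this concept in place of the posterior:

$$\mathbf v^1=\tfrac1m\mathbf 1,\qquad\mathbf v^{b+1}=(1-\theta)\mathbf v^b+\theta\,\mathbf e_{j(b)}. \tag{7}$$

Three properties of this update matter.

First, it is linear, so the moments satisfy $F_{b+1}(S)=(1-\theta)F_b(S)+\theta u_{j(b)}(S)$. A single random query gives an unbiased estimate of the last term for every set in the table.

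Second, it forgets geometrically. We can therefore start tracking a new moment at any time, although we can no longer query the past.

Third, it seldom gives the active concept a small weight.

**Lemma 3.** *Let $0<\theta\le2\tau$ and $4\tau m\le1$. For any sequence $j(1),\dots,j(N)$, at most $4\tau mN$ indices $b\in[N]$ satisfy $v^b_{j(b)}<2\tau$.*

To build the dictionary, we group the blocks into *stages*. After each stage we pick one of its blocks at random and add the sets that this block needed. To keep the dictionary bounded, we group the stages into *rounds* and start each round afresh.

Given $\varepsilon\in(0,\frac18]$, the parameters are

$$\tau=\frac{\varepsilon}{4m},\quad L=\Big\lceil1+5\log_2\frac1\tau\Big\rceil,\quad \lambda=\Big(\frac{\tau}{16n2^L}\Big)^2,\quad J=\Big\lceil\frac{2m}{\varepsilon}\log_2\frac{2m}{\lambda}\Big\rceil,\quad d=Jn2^L,$$

$$K=\frac{(n+1)d^2}{\varepsilon},\quad\zeta=\frac{\lambda^{3/2}}d,\quad\theta=\frac{\varepsilon\zeta^2}{4K^2},\quad h_0=\Big\lceil\frac1\theta\ln\frac K\theta\Big\rceil,\quad H=\Big\lceil\frac{2h_0}\varepsilon\Big\rceil.$$

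Since $2^L\le4\tau^{-5}$, these quantities and their reciprocals are all bounded by a polynomial in $n$, $m$ and $1/\varepsilon$. Predictions use the function

$$\psi(p):=\min\Big\{1,\max\Big\{0,\ \frac12+\frac{p-1/2}{\ln2}\Big\}\Big\},$$

which satisfies $\psi(p)+\psi(1-p)=1$ for all real $p$.

---

**Algorithm 1: Recall-$\theta$.** Run rounds one after another.

*Round.* Set $\mathcal B\gets\{\emptyset\}$ and $\tilde F\equiv0$. Run $J$ stages.

*Stage.* Set $\mathcal Q\gets\mathcal Q(\mathcal B)$ and run $H$ blocks. Then draw one of their $H$ final lists $\sigma$ uniformly at random, and set $\mathcal B\gets\mathcal B\cup\mathcal N(\sigma)$.

*Block.*

1. Set $Z\equiv0$ and let $\sigma$ be the empty list.
2. With probability $\varepsilon$, use the block's first trial to query a uniformly random $X\in\mathcal Q$. If the answer is $0$, set $Z(X)\gets|\mathcal Q|/\varepsilon$. These coins are tossed after `nature` has selected that trial's concept.
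3. While $\hat V(\sigma)\ge\tau$, make a prediction:
   - receive $x$, and set $p_a\gets\hat V(\sigma+(x,a))/\hat V(\sigma)$ for $a\in\{0,1\}$;
   - predict $a$ with probability $\psi(p_a)$, and receive the label $y$;
   - if $\psi(p_y)<1$, set $\sigma\gets\sigma+(x,y)$.
4. For each $S\in\mathcal Q$, set $\tilde F(S)\gets(1-\theta)\tilde F(S)+\theta Z(S)$.

---

By (6) we have $p_0+p_1=1$, so the prediction is well defined even when $p_0$ or $p_1$ is negative. We now state our main result.

**Theorem 4.** *Let $0<\varepsilon\le\frac18$. Recall-$\theta$ uses $\mathrm{poly}(n,m,1/\varepsilon)$ time and space per trial. There is $\Gamma=\mathrm{poly}(n,m,1/\varepsilon)$ such that the following holds for every pool of $m$ monotone disjunctions, every strategy of `nature` and every $\delta\in(0,1)$. With probability at least $1-\delta$, for all $T$ simultaneously,*

$$\text{mistakes}\ \le\ (1+10\varepsilon)\Big(\frac12\log_2\frac m\varepsilon+2\Big)k+\Gamma\ln\frac3\delta,\qquad\quad\text{queries}\ \le\ 4\varepsilon k+\Gamma\ln\frac3\delta .$$

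*In particular, with $\varepsilon=1/(8\log_2m)$ the competitive ratio is $\frac12\log_2m+\frac12\log_2\log_2m+\mathcal O(1)$.*

The number of variables does not appear in the cost per switch. The algorithm needs no knowledge of $k$, $T$ or $\delta$.

The proof compares blocks with switches. Each block incurs at most $\frac12\log_2\frac1\tau+1$ expected mistakes. A block with no switch can end only if its concept had little weight in the memory, the table was inaccurate, or the dictionary failed to cover a set that the block needed. In expectation, each of these accounts for at most an $\varepsilon$ fraction of the blocks. So most blocks contain a switch.

## 4 A matching lower bound

The leading term in Theorem 4 is the cost of finding out which member of the pool has become active. Queries cannot reduce it.

**Theorem 5.** *Let $r=\lfloor\log_2m\rfloor$. For every $R\ge1$ there is a strategy of `nature` that makes fewer than $R$ switches in $Rr$ trials and forces expected cost at least $Rr/2$. No algorithm is $\rho$-competitive for any $\rho<r/2$. Both statements hold even if `learner` knows the pool and has unlimited computation.*

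Thus the best ratio for a polynomial-time learner with an unknown pool is $(\frac12+o(1))\log_2m$, the same as for an unrestricted learner that is given the pool.

## 5 Discussion

We showed that any number of switching monotone disjunctions can be tracked competitively in polynomial time, with an asymptotically optimal ratio. The same holds for monotone conjunctions, by complementing instances and labels. The method rests on the fact that the memory of [19] is linear and forgets geometrically, so it can be kept as a table of estimated moments.

The result has limitations. `Learner` needs an upper bound $m$ on the pool size. The additive term is very large: our parameters give $\Gamma=\tilde{\mathcal O}(n^{14}m^{73})$ at $\varepsilon=1/(8\log_2m)$, and we have not tried to reduce it. A gap of $\frac12\log_2\log_2m+\mathcal O(1)$ remains between the two bounds, and for $m=2$ the ratio $1$ of [8] is better than ours.

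Finally, our estimates are unbiased because `nature` selects a trial's concept before seeing that trial's query. Is a logarithmic ratio attainable in polynomial time if it may select the concept afterwards?

**Ethical considerations.** This work is theoretical and uses no data. We know of no specific risk arising from it.

## A Proof of Theorem 1

We first bound the error of (4) with exact moments, and then bound the effect of the noise.

*Proof.* Evaluating (4) takes one matrix inversion and $\mathcal O(n)$ matrix-vector products, which gives the running time. The error bound is trivial for $S=\emptyset$. So let $S=\{i_1<\dots<i_s\}$ be nonempty, with prefixes $S_0,\dots,S_s$.

**Exact moments.** Define $\mathbf g$, $G$, $G_i$ and $M$ as in Section 3.1, using $F$ in place of $\tilde F$. Let $F^\circ(S)$ be the resulting value of (4). Put

$$W:=\operatorname{diag}(\sqrt{v_1},\dots,\sqrt{v_m}),\qquad P_i:=\operatorname{diag}(\mathbf u(\{i\})),\qquad\mathbf z_l:=W\mathbf u(S_l),$$

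and let $\Phi$ be the matrix with columns $W\mathbf u(B)$ for $B\in\mathcal B$. By (2),

$$G=\Phi^\top\Phi,\qquad G_i=\Phi^\top P_i\Phi,\qquad\mathbf g=\Phi^\top\mathbf z_0,\qquad\mathbf z_l=P_{i_l}\mathbf z_{l-1},\qquad F(S)=\mathbf z_0^\top\mathbf z_s .$$

Also $\|\mathbf z_0\|=1$ and $0\preceq P_i\preceq I$. Let

$$\Pi:=\Phi M\Phi^\top=I-\lambda(\lambda I+\Phi\Phi^\top)^{-1},$$

so that $0\preceq\Pi\preceq I$. Define $\mathbf y_0:=\Pi\mathbf z_0$ and $\mathbf y_l:=\Pi P_{i_l}\mathbf y_{l-1}$. Substituting into (4) gives $F^\circ(S)=\mathbf z_0^\top\mathbf y_s$.

Each $S_l$ is covered. Multiplying (5) by $W$ on both sides and using $W^2\preceq I$ gives $\mathbf z_l\mathbf z_l^\top\preceq\lambda I+\Phi\Phi^\top$. Equivalently, $\mathbf z_l^\top(\lambda I+\Phi\Phi^\top)^{-1}\mathbf z_l\le1$. Hence

$$\|(I-\Pi)\mathbf z_l\|^2\le\mathbf z_l^\top(I-\Pi)\mathbf z_l\le\lambda .$$

In particular $\|\mathbf y_0-\mathbf z_0\|\le\sqrt\lambda$. For $l\ge1$,

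$$\mathbf y_l-\mathbf z_l=\Pi P_{i_l}(\mathbf y_{l-1}-\mathbf z_{l-1})-(I-\Pi)\mathbf z_l .$$

Since $\|\Pi P_{i_l}\|\le1$, induction gives $\|\mathbf y_s-\mathbf z_s\|\le(s+1)\sqrt\lambda$. Therefore

$$|F^\circ(S)-F(S)|\le(n+1)\sqrt\lambda. \tag{8}$$

**Noisy moments.** Let $\omega:=\sqrt\lambda\le\frac1{7n}$. Each of $\|\tilde{\mathbf g}-\mathbf g\|$, $\|\tilde G-G\|$ and $\|\tilde G_i-G_i\|$ is at most $d\cdot\lambda^{3/2}/d=\omega\lambda$. Define

$$\mathbf a:=M^{1/2}\mathbf g,\qquad \tilde{\mathbf a}:=M^{1/2}\tilde{\mathbf g},\qquad A_i:=M^{1/2}G_iM^{1/2},\qquad\tilde A_i:=M^{1/2}\tilde G_iM^{1/2},$$

and $E:=M^{1/2}(\tilde G-G)M^{1/2}$.

We have $\|\mathbf a\|^2=\mathbf z_0^\top\Pi\mathbf z_0\le1$. Also $\|A_i\|\le1$, because $0\preceq G_i\preceq G+\lambda I$. Since $\|M\|\le1/\lambda$ and $\lambda\le1$, each of $\|\tilde{\mathbf a}-\mathbf a\|$, $\|\tilde A_i-A_i\|$ and $\|E\|$ is at most $\omega$.

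As $\omega\le\frac12$, the inverse $C:=(I+E)^{-1}$ exists and $\|C-I\|\le2\omega$. It follows that $\tilde G+\lambda I$ is invertible and $\tilde M=M^{1/2}CM^{1/2}$. Thus

$$\hat F(S)=\tilde{\mathbf a}^\top C\tilde A_{i_s}C\cdots\tilde A_{i_1}C\tilde{\mathbf a},\qquad F^\circ(S)=\mathbf a^\top A_{i_s}\cdots A_{i_1}\mathbf a .$$

Write each factor of the first product as its exact counterpart, which has norm at most $1$, plus an error. Expanding gives

$$|\hat F(S)-F^\circ(S)|\le(1+\omega)^{s+2}(1+2\omega)^{s+1}-1\le e^{(3n+4)\omega}-1\le(6n+8)\omega,$$

where the last step uses $(3n+4)\omega\le1$. Adding (8) gives a total error of at most $(7n+9)\sqrt\lambda\le16n\sqrt\lambda$. ∎

## B Proof of Lemma 3

*Proof.* Let $\Psi_b:=\sum_{j=1}^m\min\{v^b_j,4\tau\}$. Then $\Psi_b\le4\tau m$, with equality at $b=1$. For every $j$, update (7) gives

$$\min\{v_j^{b+1},4\tau\}\ge(1-\theta)\min\{v^b_j,4\tau\}.$$

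Suppose that $j=j(b)$ and $v^b_j<2\tau$. Then $v_j^{b+1}=(1-\theta)v_j^b+\theta\le4\tau$, so the left side exceeds the right by exactly $\theta$. Hence

$$\Psi_{b+1}\ge(1-\theta)\Psi_b+\theta\,[v^b_{j(b)}<2\tau].$$

Summing over $b$ gives

$$\theta\sum_{b=1}^N[v^b_{j(b)}<2\tau]\le\Psi_{N+1}-\Psi_1+\theta\sum_{b=1}^N\Psi_b\le4\tau m\theta N.\qquad∎$$

## C Proof of Theorem 4

We regard play as continuing forever. A block, stage or round is *complete* if it ends. A block need not end, since `nature` may present only instances that `learner` predicts correctly with certainty. Let $N:=JH$ be the number of blocks in a complete round, and let

$$\Lambda:=\tfrac12\log_2\tfrac1\tau+1=\tfrac12\log_2\tfrac m\varepsilon+2 .$$

The first lemma holds whether or not the estimates are accurate.

**Lemma 6.** *In every block the list $\sigma$ has length at most $L$. The mistake probabilities $1-\psi(p_y)$ of the block's predictions sum to at most $\Lambda$.*

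*Proof.* An example that is not appended has mistake probability zero. An appended example has $p_y<\frac{1+\ln2}2<2^{-1/5}$, and appending it multiplies $\hat V(\sigma)$ by $p_y$.

Suppose that $l$ examples have been appended without ending the block. Their values $p_y$ are then positive and have product at least $\tau$. Thus $l\le5\log_2\frac1\tau$, and with the example that ends the block the length is at most $L$.

The line $\frac12-\frac{p-1/2}{\ln2}$ is tangent at $p=\frac12$ to the convex function $\frac12\log_2\frac1p$. This function is nonnegative on $(0,1]$, so $1-\psi(p)\le\frac12\log_2\frac1p$ there. The mistake probabilities of the $l$ examples therefore sum to at most $\frac12\log_2\frac1\tau$. The example that ends the block adds at most $1$. ∎

By Lemma 6, each stage adds at most $n2^L$ sets to the dictionary. Every dictionary in use thus has at most $1+(J-1)n2^L\le d$ members. Consequently $|\mathcal Q|/\varepsilon\le K$, and $0\le\tilde F\le K$ at all times. Together with Theorem 1, this proves the claims about time and space.

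Now fix a round and condition on the history before it. Number its blocks from $1$, and define $\mathbf v^b$ by (7). Let $F_b$ be the moments of $\mathbf v^b$, and let $\tilde F_b$ be the estimates used during block $b$. We call block $b$

- *clean* if it is complete and $j_t=j(b)$ on all of its trials;
- *light* if $v^b_{j(b)}<2\tau$;
- *inaccurate* if $|\tilde F_b(S)-F_b(S)|>\zeta$ for some $S$ in its table;
- *novel* if it is complete and its dictionary fails to cover some set in $\mathcal N(\sigma)$, where $\sigma$ is its final list.

A block that never begins has none of these properties.

**Lemma 7.** *Every clean block is light, inaccurate or novel.*

*Proof.* Suppose that a clean block $b$ is none of these. Its final list $\sigma$ is consistent with $f_{j(b)}$, so under $\mathbf v^b$ we have $V(\sigma)\ge v^b_{j(b)}\ge2\tau$. Corollary 2 applies and gives

$$\hat V(\sigma)\ge2\tau-16n2^L\sqrt\lambda=\tau .$$

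But a block ends only when $\hat V(\sigma)<\tau$. ∎

**Lemma 8.** *The expected number of inaccurate blocks in the round is at most $\varepsilon N$.*

*Proof.* Condition on the history at the start of a stage, whose first block is $b_0$. This fixes the table $\mathcal Q$. Fix $S\in\mathcal Q$. For a block $b$ of the stage, let $e_b:=\tilde F_b(S)-F_b(S)$ if the block begins, and $e_b:=0$ otherwise. Then $|e_{b_0}|\le K$.

Suppose that block $b$ begins. Condition further on everything up to and including `nature`'s selection of $j(b)$. The set $S$ is queried with probability $\varepsilon/|\mathcal Q|$. Hence $\xi_b:=Z(S)-u_{j(b)}(S)$ has conditional mean zero and conditional second moment at most $|\mathcal Q|/\varepsilon\le K$. If block $b$ does not begin, set $\xi_b:=0$.

By step 4 and (7), $e_{b+1}$ equals either $(1-\theta)e_b+\theta\xi_b$ or $0$. Therefore

$$\mathbb E[e_{b+1}^2]\le(1-\theta)^2\,\mathbb E[e_b^2]+\theta^2K .$$

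Iterating, for $h_0\le h<H$ we obtain

$$\mathbb E[e_{b_0+h}^2]\le(1-\theta)^hK^2+\theta K\le2\theta K .$$

Apply Markov's inequality and a union bound over the at most $K$ sets in $\mathcal Q$. Block $b_0+h$ is then inaccurate with probability at most $2\theta K^2/\zeta^2=\varepsilon/2$. So the stage has at most $h_0+\varepsilon H/2\le\varepsilon H$ inaccurate blocks in expectation. Summing over the $J$ stages proves the lemma. ∎

**Lemma 9.** *The expected number of novel blocks in the complete stages of the round is at most $\varepsilon N$.*

*Proof.* Let $D$ be the number of complete stages whose randomly drawn block is novel. Each of these stages adds to the dictionary a set that was not covered. Choose one such set per stage, and let $\mathbf u_1,\dots,\mathbf u_D$ be their vectors, in order. The chosen sets are distinct, because members of the dictionary are covered.

Let $\Sigma_l:=\lambda I+\sum_{a\le l}\mathbf u_a\mathbf u_a^\top$. Since (5) fails for the $l$th set, and the earlier sets are already in the dictionary, we have $\mathbf u_l\mathbf u_l^\top\not\preceq\Sigma_{l-1}$. That is, $\mathbf u_l^\top\Sigma_{l-1}^{-1}\mathbf u_l>1$. Hence

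$$\det\Sigma_l=(1+\mathbf u_l^\top\Sigma_{l-1}^{-1}\mathbf u_l)\det\Sigma_{l-1}>2\det\Sigma_{l-1}.$$

The trace of $\Sigma_D$ is at most $m(\lambda+D)$, so $2^D\lambda^m\le\det\Sigma_D\le(\lambda+D)^m$. Writing $q:=D/m$ and using $1+q\le2\cdot2^{q/2}$, we get

$$2^q\le1+\frac{qm}\lambda\le(1+q)\frac m\lambda\le2^{q/2}\,\frac{2m}\lambda .$$

Thus $D\le2m\log_2(2m/\lambda)\le\varepsilon J$ on every run.

Each draw is made after its stage has ended. If that stage has $\nu$ novel blocks, the drawn block is novel with conditional probability $\nu/H$. The expected number of novel blocks in complete stages is therefore $H\,\mathbb E[D]\le\varepsilon N$. ∎

The last lemma is a standard concentration inequality.

**Lemma 10.** *Let $Y_1,Y_2,\ldots\in[0,1]$ be adapted to a filtration $(\mathcal F_i)$, and let $\mu_i:=\mathbb E[Y_i\mid\mathcal F_{i-1}]$. Let $s\in(0,1]$ and $\ell>0$. With probability at least $1-e^{-\ell}$, for all $R$,*

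$$\sum_{i\le R}Y_i\le(1+s)\sum_{i\le R}\mu_i+\frac\ell s .$$

*Proof.* By convexity, $\mathbb E[e^{sY_i}\mid\mathcal F_{i-1}]\le1+(e^s-1)\mu_i\le e^{(s+s^2)\mu_i}$. So $\exp\big(\sum_{i\le R}(sY_i-(s+s^2)\mu_i)\big)$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality, it ever reaches $e^\ell$ with probability at most $e^{-\ell}$. ∎

*Proof of Theorem 4.* Let $\ell:=\ln(3/\delta)\ge1$. We apply Lemma 10 three times, each time with failure probability $\delta/3$.

**Blocks.** Let $Y_i$ be the fraction of clean blocks in round $i$ if that round is complete, and $0$ otherwise. Our parameters satisfy $\theta\le2\tau$ and $4\tau m=\varepsilon$. So by Lemma 3, a complete round has at most $\varepsilon N$ light blocks. Lemmas 7, 8 and 9 then show that $Y_i$ has conditional mean at most $3\varepsilon$, given the history before round $i$. Lemma 10 with $s=\frac13$ gives

$$\sum_{i\le R}Y_i\le4\varepsilon R+3\ell\qquad\text{for all }R.$$

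Fix $T$, and let $R$ be the number of rounds completed within the first $T$ trials. A complete block that is not clean contains a switch between two of its own trials. Blocks are disjoint, so

$$k\ge N\Big(R-\sum_{i\le R}Y_i\Big)\ge N\big((1-4\varepsilon)R-3\ell\big).$$

Let $\beta$ be the number of blocks begun within the first $T$ trials. Since $1-4\varepsilon\ge\frac12$,

$$\beta\le N(R+1)\le\frac k{1-4\varepsilon}+7N\ell. \tag{9}$$

**Mistakes.** Apply Lemma 10 with $s=\varepsilon$ to the mistake indicators of the trials. For each trial, condition on everything that precedes its random guess, including `nature`'s choices. The conditional mean is $1-\psi(p_y)$ for a prediction and $0$ for a query. By Lemma 6, the number of mistakes is at most $(1+\varepsilon)\Lambda\beta+\ell/\varepsilon$.

For $\varepsilon\le\frac18$ we have $\frac{1+\varepsilon}{1-4\varepsilon}\le1+10\varepsilon$ and $7(1+\varepsilon)\le8$. Also $N\ge1/\varepsilon$. Substituting (9) gives

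$$\text{mistakes}\le(1+10\varepsilon)\Lambda k+9\Lambda N\ell .$$

**Queries.** Each block that begins makes one query with conditional probability $\varepsilon$, and otherwise makes none. Lemma 10 with $s=1$, together with (9), gives

$$\text{queries}\le2\varepsilon\beta+\ell\le4\varepsilon k+(14\varepsilon N+1)\ell\le4\varepsilon k+9\Lambda N\ell .$$

The three events do not depend on $T$. The theorem follows with $\Gamma:=9\Lambda N$. ∎

## D Proof of Theorem 5

*Proof.* The pool consists of the $2^r\le m$ subsets of $[r]$, with repetitions if needed. `Nature` plays $R$ segments of $r$ trials each. At the start of each segment it draws the active disjunction $f$ uniformly, so the bits $[i\in f]$ for $i\in[r]$ are independent and fair.

During a segment `nature` *exposes* these bits to `learner`, which can only help `learner`. While some bit is unexposed, it acts as follows.

- On a prediction it presents $\{i\}$, where $i$ is the least unexposed index. It exposes that bit after the guess.
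- On a query $x$ that contains unexposed indices, it exposes them in increasing order until it finds one in $f$ or runs out.
- On any other query it exposes the least unexposed bit.

Once all bits are exposed, it presents $\emptyset$ on the segment's remaining predictions.

Every answer is determined by the exposed bits. So, conditionally on the history, the unexposed bits remain independent and fair. While some bit is unexposed, a prediction has expected cost $\frac12$ and exposes one bit. A query costs $1$ and exposes at most $\sum_{a\ge0}2^{-a}=2$ bits in expectation. On every trial, then, the expected cost is at least half the expected number of newly exposed bits.

Each trial exposes at least one bit until none remain, so all $r$ bits are exposed within the segment. Given the earlier segments, a segment therefore has expected cost at least $r/2$. This proves the first statement.

The cost of each segment lies in $[0,r]$. By Azuma's inequality, the total cost is at least $Rr/2-rR^{2/3}$ with probability at least $1-e^{-R^{1/3}/2}$. If $\rho<r/2$, this exceeds $\rho R$ plus any fixed additive term once $R$ is large. Since $k<R$, no algorithm is $\rho$-competitive. ∎
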